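# A short derivation of the pair-approximation replicator equations for multiplayer games on regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Perc and Szolnoki obtained replicator equations for multiplayer games with any number of strategies on regular graphs of degree $k\ge3$, under pair approximation and weak selection. Their derivation works through nested sums over co-player configurations. Here we prove the same equations, for both pairwise comparison and death-birth, without manipulating any such sum. We read pair approximation as a Markov chain on a tree. Exchanging the ends of an edge gives the frequency dynamics, a scalar equation for eigenvalues gives the edge dynamics, and a table with nine entries reduces both rules to five covariances within one group. The argument also justifies the separation of time scales. If the initial matrix of pair frequencies is irreducible, the strategy frequencies stay within $O(\delta)$ of the replicator solution for times of order $1/\delta$, where $\delta$ is the selection strength. These results concern the pair-approximation equations, not the underlying stochastic process.

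---

On a graph, neighbors tend to share strategies, and this changes the outcome of selection. Pair approximation describes the effect by following the frequencies of edges as well as those of individuals. Under weak selection it led to the rule $b/c>k$ [1] and to replicator equations for two-player games with many strategies [2]. Multiplayer games with two strategies were treated later [3, 4].

Wang, Perc and Szolnoki [5] allowed both many strategies and many players. They found that a strategy grows according to its payoff advantage over individuals one step away under pairwise comparison, and two steps away under death-birth. They then expressed these advantages through expected payoffs in single games. Their proof uses multinomial sums nested up to three deep, five auxiliary theorems for rearranging them, and a separate calculation for each update rule. We know of no other derivation of the general case. A recent review refers to ref. [5] for it [6], and a recent extension of pair approximation to hypergraphs treats two strategies [7].

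In this work we replace the sums by the probability law that generates them. The proof needs only the symmetry and the Markov property of this law, and it treats both update rules together. Several ingredients are classical. Writing selection as a covariance goes back to Price [8]. Competition at one or two steps is familiar from the identity-by-descent approach [9, 10], and pair-approximation results have been read in terms of relatedness before [11]. Markov chains indexed by trees, and the geometric decay of their correlations, are standard [12, 13]. Our contribution is to combine these into a short proof for arbitrary payoffs, which also gives a covariance form of the equations and an error bound for the weak-selection limit.

## Results

### Model overview

The model is that of ref. [5]. Each individual has $k\ge3$ neighbors and uses one of $n\ge2$ strategies. Every individual hosts one game, with its neighbors as guests. A participant with strategy $i$ earns $a_{i|\mathbf k}$, where $\mathbf k=(k_1,\dots,k_n)$ counts the strategies of the other $k$ participants. These payoffs are arbitrary real numbers.

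Individual $u$ has strategy $s_u$, total payoff $\pi_u$ from its $k+1$ games, and fitness $F_u=e^{\delta\pi_u}$. It copies a neighbor $v$ at rate

$$
R_{v\to u}=\frac1k\,\frac{F_v}{F_u+F_v}\quad\text{(PC)},\qquad
R_{v\to u}=\frac{F_v}{\sum_{w\sim u}F_w}\quad\text{(DB)},\tag{1}
$$

under pairwise comparison (PC) and death-birth (DB), respectively.

The state is a symmetric probability matrix $p$, where $p_{ij}$ is the frequency of oriented edges with strategies $(i,j)$. Put $x_i=\sum_jp_{ij}$ and $q_{j|i}=p_{ij}/x_i$, discarding strategies with $x_i=0$. Let $Q$ be the stochastic matrix with $(i,j)$ entry $q_{j|i}$.

Pair approximation treats the graph as the $k$-regular tree. It gives the strategies on any finite subtree $S$ the probability

$$
\prod_{u\in S}x_{s_u}\prod_{\text{edges }uv\text{ of }S}\frac{p_{s_us_v}}{x_{s_u}x_{s_v}}.\tag{2}
$$

Equivalently, we start at any vertex, draw its strategy from $x$, and move outward, drawing each new strategy independently from the row of $Q$ indexed by its predecessor. Counting the strategies among the successors of each vertex gives the multinomial weights of ref. [5]. The law (2) has two evident properties.

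- **Symmetry.** It is invariant under every automorphism of the tree.
- **Markov property.** Given the strategy at a vertex, the branches at that vertex are independent.

The *pair equations* set $\dot p_{ij}$ equal to the expected rate of change of the indicator that a given edge carries $(i,j)$, computed from the rates (1) and the law (2).

### Payoffs within a single group

Let $\pi_i^{(d)}$ be the expected total payoff of an individual at distance $d$ from a given $i$-player.

Fix a host $o$ and two distinct guests $v,w$. Let $A_u$ be the payoff of member $u$ in this game alone. For a fixed strategy $i$, write

$$
\xi_z=\mathbf 1\{s_z=i\},\qquad C_{uz}=\operatorname{Cov}(A_u,\xi_z),
$$

suppressing the dependence on $i$. Up to symmetry, a group has five such covariances: $C_{oo}$, $C_{vv}$, $C_{ov}$, $C_{vo}$ and $C_{vw}$.

For explicit formulas we also use the single-game averages

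$$
\begin{aligned}
U_{ij}&=\mathbb E[A_o\mid s_o=i,\ s_v=j],\\
V_{ij}&=\mathbb E[A_v\mid s_v=i,\ s_o=j],\\
Z_{ij}&=\mathbb E[A_v\mid s_w=i,\ s_o=j].
\end{aligned}
$$

In ref. [5], $U_{ij}$ and $V_{ij}$ are written $\langle a_{i|\mathbf k_{+j}}\rangle_i$ and $\langle a_{i|\mathbf k_{+j}}\rangle_j$. Each is the mean payoff of an $i$-player facing one $j$-player and $k-1$ independent co-players, drawn from row $i$ or row $j$ of $Q$, respectively. In particular $U_{ii}=V_{ii}$.

### General replicator equations

Let $\lambda=1/(k-1)$, and let $\theta_{ij}$ be the Kronecker symbol. The *edge equilibrium* at frequencies $x$ is

$$
q^*_{j|i}(x)=\lambda\theta_{ij}+(1-\lambda)x_j.\tag{3}
$$

**Theorem 1.** *Let $k\ge3$ and let the payoffs be arbitrary. Fix $T>0$ and an initial state with all $x_i>0$ and $Q$ irreducible. The solution of the pair equations has the following properties, uniformly for $0\le t\le T/\delta$ as $\delta\to0^+$.*

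**(a)** *For some $\gamma>0$ independent of $\delta$, we have $q_{j|i}(t)=q^*_{j|i}(x(t))+O(e^{-\gamma t}+\delta)$.*

**(b)** *The vector $x(t)$ is within $O(\delta)$ of the solution, started at $x(0)$, of*

$$
\dot x_i=\frac\delta2\,x_i\big(\pi_i^{(0)}-\pi_i^{(1)}\big)\quad\text{(PC)},\qquad
\dot x_i=\frac{\delta(k-1)}{k}\,x_i\big(\pi_i^{(0)}-\pi_i^{(2)}\big)\quad\text{(DB)},\tag{4}
$$

*where all expectations are taken at $q=q^*(x)$.*

**(c)** *At every $x$, Eq. (4) is identical to*

$$
\begin{aligned}
\dot x_i&=\frac\delta2\big[C_{oo}+(k-1)C_{vv}-C_{ov}-C_{vo}\big]&&\text{(PC)},\\
\dot x_i&=\frac\delta k\big[(k-1)C_{oo}+(k^2-k-1)C_{vv}-C_{ov}-(k-1)C_{vw}\big]&&\text{(DB)}.
\end{aligned}\tag{5}
$$

Equations (3) and (4) are the general result of ref. [5]. There they are obtained by inserting the edge equilibrium into the first-order drift. In that sense our proof also needs no condition on the initial state.

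Irreducibility is used only to prove that the equilibrium is actually approached. It means that the strategies cannot be split into two classes with no edges between them, and it holds for the uncorrelated state $p_{ij}=x_ix_j$. Some such condition is necessary, since the state $Q=I$ never changes.

The explicit equations of ref. [5] follow by substitution.

**Corollary 2.** *Equation (4) has the replicator form $\dot x_i=\delta x_i\big(f_i-\sum_jx_jf_j\big)$, where $q=q^*(x)$ and*

$$
\begin{aligned}
f_i&=\frac12\sum_jq_{j|i}\big[U_{ij}+(k-1)V_{ij}-U_{ji}-V_{ji}\big]&&\text{(PC)},\\
f_i&=\frac1k\sum_jq_{j|i}\big[(k-1)U_{ij}+(k^2-k-1)V_{ij}-U_{ji}-(k-1)Z_{ij}\big]&&\text{(DB)}.
\end{aligned}\tag{6}
$$

*For PC this reads*

$$
\dot x_i=\frac{\delta(k-2)}{2(k-1)}\,x_i\sum_jx_j\Big[U_{ij}+(k-1)V_{ij}+V_{ii}-U_{ji}-V_{ji}-(k-2)\sum_lx_lV_{jl}-V_{jj}\Big].\tag{7}
$$

Equation (7) is Eq. (13) of ref. [5], and it involves $(2n-1)n$ single-game averages. For DB, the $n^3$ further averages used there enter only through the $n^2$ numbers $Z_{ij}$. These are counts of averages, not of arithmetic operations.

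**Corollary 3.** *Suppose $a_{i|\mathbf k}=\sum_jb_{ij}k_j+c_i$. Put $B_i=\sum_jb_{ij}x_j$, $B_i'=\sum_jb_{ji}x_j$ and $\bar\pi_i=kB_i+c_i$. In Corollary 2 one may take*

$$
\begin{aligned}
f_i&=\frac{k-2}{2(k-1)}\Big[(k+1)\bar\pi_i+3(b_{ii}-B_i-B_i')\Big]&&\text{(PC)},\\
f_i&=\frac{k-2}{k(k-1)^2}\Big[\frac{(k^2-2)^2}{k}\bar\pi_i+\frac{3k^2-4}{k}(kb_{ii}+c_i)-(k^2+2k-4)B_i'\Big]&&\text{(DB)}.
\end{aligned}\tag{8}
$$

These are the two formulas for linear games in ref. [5].

### Peer and pool punishment in public goods games

As a check, we recover the two punishment thresholds of ref. [5] under PC. A contribution $c$ is multiplied by $r$ and shared among $k+1$ players, so its net cost is $\ell=c-rc/(k+1)$. Punishers contribute and defectors ($D$) do not. We compute the per-capita growth rate of rare punishers at full defection, omitting the factor $\delta(k-2)/[2(k-1)]$.

A peer punisher pays $\alpha$ for each defecting co-player, who loses $\beta$. The game is linear, and Eq. (8) gives the rate $-(k+1)(\ell+k\alpha)+3(\alpha+\beta)$.

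A pool punisher ($O$) pays $\alpha$ per game, and a defector loses $\beta$ if any punisher is in the group. Without the fine, Eq. (8) gives $-(k+1)(\ell+\alpha)$. Equation (7) is linear in the payoffs, and the fine enters it only through $-U_{DO}-V_{DO}$, adding $2\beta$.

The rate is therefore positive exactly when

$$
\beta>\frac{k+1}{3}(\ell+k\alpha)-\alpha\quad\text{(peer)},\qquad
\beta>\frac{k+1}{2}(\ell+\alpha)\quad\text{(pool)}.
$$

## Discussion

The size of the payoff table plays no part in the derivation. The summation identities of ref. [5] express the symmetry and the Markov property of the law (2), so they are not needed once that law is used directly. The remaining simplification comes from the identity $(k-1)\lambda=1$. Each step away from a group multiplies a covariance by $\lambda$, while an individual has $k-1$ games on the side facing away from a given neighbor. The two factors cancel.

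The edge equilibrium (3) is due to Ohtsuki and coauthors [1, 2], and it is one of several roots of a quadratic matrix equation. The eigenvalue argument below shows that it is the root selected from every irreducible state.

Like the result of ref. [5], Theorem 1 is a statement within pair approximation. It does not say that the stochastic process has the law (2), and it does not account for short cycles. Limit theorems for the stochastic process, such as that of Chen for two-player games [14], need different methods.

## Methods

The first three subsections prove Theorem 1, and the last two evaluate its formulas. Besides Gronwall's inequality, we use two textbook facts [15]. The eigenvalue $1$ of an irreducible stochastic matrix is simple (Perron–Frobenius). The $m$th largest eigenvalue of a symmetric matrix is a $1$-Lipschitz function of the matrix in operator norm (Weyl).

### Frequency dynamics

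Exchanging the ends of the edge $ov$ gives $\mathbb E[R_{v\to o}\xi_v]=\mathbb E[R_{o\to v}\xi_o]$. Hence, at every state,

$$
\dot x_i=\mathbb E\sum_{v\sim o}R_{v\to o}(\xi_v-\xi_o)
=x_i\,\mathbb E\Big[\sum_{v\sim o}(R_{o\to v}-R_{v\to o})\,\Big|\,s_o=i\Big].
$$

Under PC,

$$
R_{o\to v}-R_{v\to o}=\frac{\delta}{2k}(\pi_o-\pi_v)+O(\delta^2).
$$

Under DB, $\sum_vR_{v\to o}=1$ and

$$
R_{o\to v}=\frac1k+\frac{\delta}{k^2}\sum_{z\sim v}(\pi_o-\pi_z)+O(\delta^2).
$$

The terms with $z=o$ vanish. As $v$ varies, the other terms run over the $k(k-1)$ vertices at distance two from $o$. Thus

$$
\dot x_i=\delta x_i\cdot
\begin{cases}\tfrac12\big(\pi_i^{(0)}-\pi_i^{(1)}\big)+O(\delta)&\text{(PC)},\\[3pt]
\tfrac{k-1}{k}\big(\pi_i^{(0)}-\pi_i^{(2)}\big)+O(\delta)&\text{(DB)}.\end{cases}\tag{9}
$$

In particular $\dot x_i=O(\delta x_i)$, so each $x_i$ is bounded below on $[0,T/\delta]$, uniformly in $\delta$. The pair equations are smooth while all $x_i>0$. They preserve symmetry and total mass, and they preserve nonnegativity because $\dot p_{ij}\ge-2p_{ij}$. The solution therefore exists on this whole interval.

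*Remark.* In ref. [5], the payoffs in Eq. (1) are first replaced by their conditional means given the strategies of the updating individual and its neighbors. The rates are affine in the payoffs up to $O(\delta^2)$, and those same strategies determine the effect of an update on $p$. The replacement thus changes $\dot p_{ij}$ and $\dot x_i$ only by $O(\delta^2x_i)$, so the proof covers both conventions.

### Edge dynamics

Let $X=\operatorname{diag}(x)$, so that $p=XQ$. Up to $O(\delta)$, an individual copies each neighbor at a constant rate $\rho$, equal to $1/(2k)$ for PC and $1/k$ for DB.

If one end of an edge copies the other end, the new pair has law $X$. If it copies one of its $k-1$ other neighbors, the new pair has the law $XQ^2$ of two vertices at distance two. Counting both ends,

$$
\dot p=2\rho X\big[I+(k-1)Q^2-kQ\big]+O(\delta).
$$

The matrix $M=X^{-1/2}pX^{-1/2}=X^{1/2}QX^{-1/2}$ is symmetric. Since $\dot X=O(\delta)$ and the $x_i$ are bounded below,

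$$
\dot M=\varphi(M)+O(\delta),\qquad \varphi(\nu)=-2\rho(k-1)(1-\nu)(\nu-\lambda).
$$

Let $1=\nu_1\ge\nu_2\ge\dots\ge\nu_n\ge-1$ be the eigenvalues of $M$, which are those of $Q$. For small $h>0$ the map $\nu\mapsto\nu+h\varphi(\nu)$ is increasing on $[-1,1]$. The ordered eigenvalues of $M+h\varphi(M)$ are therefore $\nu_m+h\varphi(\nu_m)$. By Weyl's inequality, each $\nu_m$ is Lipschitz in $t$ and satisfies

$$
\dot\nu_m=\varphi(\nu_m)+O(\delta)\quad\text{almost everywhere}.\tag{10}
$$

Irreducibility gives $\nu_2(0)<1$. Choose $\bar\nu$ with $\max\{\nu_2(0),\lambda\}<\bar\nu<1$. Since $\varphi(\bar\nu)<0$, Eq. (10) prevents $\nu_2$ from crossing $\bar\nu$ when $\delta$ is small. With $\gamma=2\rho(k-1)(1-\bar\nu)$, it follows for $m\ge2$ that

$$
\frac{d}{dt}|\nu_m-\lambda|\le-\gamma|\nu_m-\lambda|+O(\delta),
\qquad\text{so}\qquad \nu_m=\lambda+O(e^{-\gamma t}+\delta).
$$

The eigenvalue $\nu_1=1$ has the unit eigenvector $(\sqrt{x_i})_i$. Hence

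$$
M_{ij}=\lambda\theta_{ij}+(1-\lambda)\sqrt{x_ix_j}+O(e^{-\gamma t}+\delta).
$$

Since $q_{j|i}=M_{ij}\sqrt{x_j/x_i}$, this proves (a).

Each $\pi_i^{(d)}$ is a polynomial in the entries of $Q$. So Eq. (9) and (a) give

$$
\dot x=\delta\Phi(x)+O(\delta e^{-\gamma t}+\delta^2),
$$

where $\delta\Phi$ is the right side of Eq. (4). The field $\Phi$ is polynomial. It preserves the simplex, because $\Phi_i$ has the factor $x_i$ and symmetry gives $\sum_ix_i\pi_i^{(d)}=\mathbb E\pi_o$ for every $d$. The error term integrates to $O(\delta)$ over $[0,T/\delta]$, and $\delta\Phi$ has Lipschitz constant $O(\delta)$. Gronwall's inequality proves (b).

### Reduction to one group

From now on $q=q^*(x)$. Equation (3) says that $\mathbb E[\xi_z-x_i\mid s_y]=\lambda(\xi_y-x_i)$ for neighbors $y,z$. Iterating this with the Markov property gives the following rule.

> If $z$ lies $m$ steps outside a group and $y$ is the member nearest to it, then $\operatorname{Cov}(A_u,\xi_z)=\lambda^m\operatorname{Cov}(A_u,\xi_y)$ for every member $u$.

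For $u$ and $z$ at distance $d$,

$$
x_i\big(\pi_i^{(d)}-\mathbb E\pi_u\big)=\operatorname{Cov}(\pi_u,\xi_z).
$$

Split $\pi_u$ into its $k+1$ games. Let $u'$ be the neighbor of $u$ toward $z$, or any neighbor if $d=0$. By symmetry and the rule above, the games contribute as follows.

| $d$ | Game hosted by $u$ | Game hosted by $u'$ | Each of the other $k-1$ games |
|---|---|---|---|
| $0$ | $C_{oo}$ | $C_{vv}$ | $C_{vv}$ |
| $1$ | $C_{ov}$ | $C_{vo}$ | $\lambda C_{vv}$ |
| $2$ | $\lambda C_{ov}$ | $C_{vw}$ | $\lambda^2C_{vv}$ |

In the last column, $u$ is a guest and is itself the member nearest to $z$. Since $(k-1)\lambda=1$, the three totals are

$$
C_{oo}+kC_{vv},\qquad C_{ov}+C_{vo}+C_{vv},\qquad \lambda C_{ov}+C_{vw}+\lambda C_{vv}.
$$

Subtracting the second or the third total from the first turns Eq. (4) into Eq. (5). This proves (c) and completes the proof of Theorem 1. $\square$

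### Single-game averages

We have $C_{uz}=x_i\big(m_i-\sum_jx_jm_j\big)$, where $m_i=\mathbb E[A_u\mid s_z=i]$. Condition on one more strategy: that of $v$ if $z=o$, and that of the host otherwise. For $C_{oo},C_{vv},C_{ov},C_{vo},C_{vw}$ in turn, this gives $m_i=\sum_jq_{j|i}Y_{ij}$ with

$$
Y_{ij}=U_{ij},\quad V_{ij},\quad U_{ji},\quad V_{ji},\quad Z_{ij}.\tag{11}
$$

Equation (5) now becomes Eq. (6).

For PC, the bracket in Eq. (6) equals $(k-2)V_{ii}$ when $j=i$. By Eq. (3),

$$
f_i=\frac{k-2}{2(k-1)}\Big(V_{ii}+\sum_jx_j\big[U_{ij}+(k-1)V_{ij}-U_{ji}-V_{ji}\big]\Big).
$$

The antisymmetric terms cancel in $\sum_ix_if_i$, which leaves Eq. (7). This proves Corollary 2. $\square$

The longer DB expression of ref. [5] comes from the same split into games, without the rule for covariances. Put $W_{lij}=\mathbb E[A_v\mid s_v=l,\,s_w=i,\,s_o=j]$, so that $Z_{ij}=\sum_lq_{l|j}W_{lij}$. Conditioning on the strategies along the path from $z$ to $u$ gives

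$$
\pi_i^{(0)}=\sum_jq_{j|i}(U_{ij}+kV_{ij}),\qquad
\pi_i^{(2)}=\sum_{j,l}q_{j|i}q_{l|j}\Big(U_{lj}+W_{lij}+(k-1)\sum_mq_{m|l}V_{lm}\Big).
$$

Inserting these into Eq. (4) yields that expression.

### Linear games

Put $\mu=1-\lambda$. A co-player drawn from row $j$ of $Q$ contributes on average $\lambda b_{ij}+\mu B_i$ to the payoff of an $i$-player. Hence

$$
\begin{aligned}
U_{ij}&=c_i+b_{ii}+b_{ij}+(k-2)B_i,\\
V_{ij}&=c_i+2b_{ij}+(k-2)B_i,\\
W_{lij}&=c_l+b_{li}+(1+\mu)b_{lj}+(k-2)\mu B_l.
\end{aligned}
$$

Terms of $f_i$ that do not depend on $i$ cancel in the replicator equation, so we drop them. Averaging with the weights $q_{j|i}$ then sends any vector $h_j$ to $\lambda h_i$. It sends $b_{ij}$ to $\lambda b_{ii}+\mu B_i$, and $b_{ji}$ to $\lambda b_{ii}+\mu B_i'$. The five means in Eq. (11) have the following coefficients.

| Mean | $c_i$ | $b_{ii}$ | $B_i$ | $B_i'$ |
|---|---|---|---|---|
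| $\mathbb E[A_o\mid s_o=i]$ | $1$ | $k\lambda$ | $k\mu$ | $0$ |
| $\mathbb E[A_v\mid s_v=i]$ | $1$ | $2\lambda$ | $(k+1)\mu$ | $0$ |
| $\mathbb E[A_o\mid s_v=i]$ | $\lambda$ | $2\lambda$ | $\mu$ | $\mu$ |
| $\mathbb E[A_v\mid s_o=i]$ | $\lambda$ | $2\lambda$ | $\mu$ | $2\mu$ |
| $(k-1)\,\mathbb E[A_v\mid s_w=i]$ | $\lambda$ | $(2+\mu)\lambda$ | $\mu^2$ | $(k+1+\mu)\mu$ |

For PC, Eq. (5) weights the rows by $\tfrac12(1,\,k-1,\,-1,\,-1,\,0)$, which gives

$$
\tfrac\mu2\,\big(k+1,\ 3,\ k^2+k-3,\ -3\big).
$$

For DB, the weights are $\tfrac1k(k-1,\,k^2-k-1,\,-1,\,0,\,-1)$, which gives

$$
\tfrac{\lambda\mu}{k}\,\big(k(k^2-1),\ 3k^2-4,\ (k^2-2)^2,\ -(k^2+2k-4)\big).
$$

These are the coefficients in Eq. (8), and Corollary 3 follows. $\square$

## References

1. Ohtsuki, H., Hauert, C., Lieberman, E. & Nowak, M. A. A simple rule for the evolution of cooperation on graphs and social networks. *Nature* **441**, 502–505 (2006).
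2. Ohtsuki, H. & Nowak, M. A. The replicator equation on graphs. *J. Theor. Biol.* **243**, 86–97 (2006).
3. Li, A., Broom, M., Du, J. & Wang, L. Evolutionary dynamics of general group interactions in structured populations. *Phys. Rev. E* **93**, 022407 (2016).
4. Peña, J., Wu, B., Arranz, J. & Traulsen, A. Evolutionary games of multiplayer cooperation on graphs. *PLoS Comput. Biol.* **12**, e1005059 (2016).
5. Wang, C., Perc, M. & Szolnoki, A. Evolutionary dynamics of any multiplayer game on regular graphs. *Nat. Commun.* **15**, 5349 (2024); arXiv:2401.11686.
6. Wang, C., Li, X. & Szolnoki, A. The mathematical journey of spatial reciprocity. arXiv:2610.35161 (2026).
7. Sheng, A., McAvoy, A., Tian, Y., Zhang, S., Fontan, A. & Plotkin, J. B. Hyperedge approximation for stochastic processes on higher-order networks. arXiv:2605.23444 (2026).
8. Price, G. R. Selection and covariance. *Nature* **227**, 520–521 (1970).
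9. Taylor, P. D., Day, T. & Wild, G. Evolution of cooperation in a finite homogeneous graph. *Nature* **447**, 469–472 (2007).
10. Allen, B. & Nowak, M. A. Games on graphs. *EMS Surv. Math. Sci.* **1**, 113–151 (2014).
11. Lehmann, L., Keller, L. & Sumpter, D. J. T. The evolution of helping and harming on graphs: the return of the inclusive fitness effect. *J. Evol. Biol.* **20**, 2284–2295 (2007).
12. Benjamini, I. & Peres, Y. Markov chains indexed by trees. *Ann. Probab.* **22**, 219–243 (1994).
13. Evans, W., Kenyon, C., Peres, Y. & Schulman, L. J. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* **10**, 410–433 (2000).
14. Chen, Y.-T. The replicator equation in stochastic spatial evolutionary games. arXiv:2010.06025 (2020).
15. Horn, R. A. & Johnson, C. R. *Matrix Analysis*, 2nd edn (Cambridge University Press, 2013).
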